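# Optimal Scaling Laws for Weak-to-Strong Generalization from a Random Feature Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on the labels of a weak teacher can follow a better scaling law than the teacher. Existing results compute this gain for particular training rules, and so leave open how much can be learned from a teacher at all. We answer this question for teachers trained by random feature ridge regression (RFRR) under source and capacity conditions. Up to constants, we determine the smallest test error of *any* student with unlimited access to the teacher's predictions, as a function of the teacher's sample size, width and regularization. The upper bound holds for concentrated features and is attained by an explicit student. The lower bound holds for Gaussian features and rests on a rotation of the teacher's features that changes the target but not the predictions. As consequences, we classify the teachers whose scaling law can be improved, and we find the critical teacher width at which a student recovers the minimax rate. For smooth targets, every teacher can be improved upon, including an optimally tuned one, and the student's error can be polynomially smaller than the square of the teacher's error.

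## 1 Introduction

In weak-to-strong generalization (W2SG), a student that sees only the labels of a weaker teacher becomes more accurate than that teacher (Burns et al., 2023). D. Wu et al. (2026) asked how large this improvement can be at the level of scaling laws. Taking teacher and student to be RFRR estimators, they showed that the student can improve the exponent of a mistuned teacher, but never that of an optimally tuned one. For students trained by early-stopped gradient flow, Medvedev et al. (2025) found another barrier: the student's error is at least of the order of the square of the teacher's error.

Both barriers concern a specific kind of student. They do not say whether the missing information is absent from the teacher's predictions or merely unused. Classical minimax theory does not decide this either. It limits what can be learned from the teacher's *training set*, whereas the student sees only a function fitted to that set through a few unknown random features.

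We determine the limit over all students. Let the kernel eigenvalues be $k^{-\alpha}$ and let the target have source exponent $r$. Let the teacher have $n$ samples, $p$ features and effective regularization $\mu$. For Gaussian features, away from the interpolation threshold, the optimal test error has order

$$
n^{-\frac{2\alpha r}{1+2\alpha r}}+\left(\frac{\mu^{1+(2r\wedge 1)}}{p}\right)^{\frac{2\alpha r}{1+\alpha+2\alpha r}},
$$

with an explicit logarithmic correction at $r=1/2$. The first term is the classical minimax rate. The second is the loss that no student can avoid. Our contributions are the following.

- We show that each spectral coefficient of the teacher is a shrunken, noisy copy of the corresponding target coefficient (Theorem 1). A student that undoes the shrinkage and then truncates attains the rate above (Theorem 2).
- We prove a matching lower bound for every student, whatever its architecture, training rule and number of queries (Theorem 3).
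- We derive the optimal exponent (Theorem 4) and its consequences for W2SG (Corollaries 1–3). We also determine when early stopping is optimal (Proposition 1), and show that access to the teacher's weights can give a polynomially smaller error than access to its predictions (Proposition 2).

In summary: *(i)* for $r\le1$, each width has exactly one effective regularization exponent at which the teacher cannot be improved; *(ii)* for $r>1$, every teacher can be improved; *(iii)* the minimax rate can be recovered exactly when the teacher's width reaches an explicit threshold; and *(iv)* for $r>1+\alpha$, the improvement over a narrow teacher is more than quadratic.

## 2 Related work

**Weak-to-strong generalization.** The closest work is D. Wu et al. (2026), whose model and concentration assumption we adopt. Their student exponents are those of a deterministic equivalent, which they show to approximate the test error in part of the parameter range. Our bounds concern the student's test error itself. Other analyses also fix the student's rule: ridgeless regression (Ildiz et al., 2025; Zeinalpour & Najafi, 2026), ridge regression (Moniri & Hassani, 2025), or SGD (W. Wu et al., 2026).

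The quadratic barrier of Medvedev et al. (2025) holds for a broad class of rules satisfying a shrinkage condition. Oliveira & Paquette (2026) show, under a universality assumption, that gradient flow attains it for ReLU features. Our student amplifies the teacher, which is how it passes this barrier. A related idea appears in Dang et al. (2026), who correct over-regularized ridge by self-distillation with a negative mixing weight. We know of no earlier lower bound, beyond the classical minimax rate, for arbitrary students of an RFRR teacher.

**Scaling laws.** Source and capacity conditions go back to Caponnetto & De Vito (2007). Rudi & Rosasco (2017) and Defilippis et al. (2024) studied how many features RFRR needs in order to be accurate *itself*. We ask how many it needs in order to *teach* an accurate student. Gaussian features are a standard model in this literature (Maloney et al., 2022; Lin et al., 2024).

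**Random features and debiasing.** It is known that finite width acts as additional ridge (Jacot et al., 2020). Degrees-of-freedom corrections (Javanmard & Montanari, 2014; Bellec & Zhang, 2022) and sequence-model descriptions of ridge regression (Han & Xu, 2023) are also known. Theorem 1 is a dimension-free statement of this kind, with two sources of noise. Its proof uses leave-one-out stability (Bousquet & Elisseeff, 2002; El Karoui, 2018) and the small-ball method (Mendelson, 2015). Our lower bound starts from a change of variables of Kac–Rice type. The rotation that we then construct appears to be new.

## 3 Setting

**Random feature model.** The feature map is $\varphi(x;w)=\sum_{k\ge1}\sqrt{\sigma_k}\,\psi_k(w)\phi_k(x)$, where $(\phi_k)$ and $(\psi_k)$ are orthonormal under the laws of $x$ and $w$. Write $g=(\phi_k(x))_k$, $\psi=(\psi_k(w))_k$ and $\Sigma=\mathrm{diag}(\sigma_k)$. We identify a function $\langle\beta,g\rangle$ with its coefficients $\beta\in\ell_2$. The excess test error of $\hat\beta$ for the target $\beta$ is then $\|\hat\beta-\beta\|^2$.

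**Assumption 1 (Concentration).** There is $\mathsf C_x>0$ such that, for $\zeta\in\{g,\psi\}$, every nonzero p.s.d. trace-class $A$ and every $t>0$,
$$
\mathbb P\big(|\zeta^{\mathsf T}A\zeta-\mathrm{Tr}A|\ge t\|A\|_F\big)\le \mathsf C_xe^{-t/\mathsf C_x}.
$$

We call the features *Gaussian* if $\psi$ has i.i.d. $\mathcal N(0,1)$ coordinates. This places no further condition on $g$.

**Source and capacity conditions.** Fix $\alpha>1$ and $r>0$. We take $\sigma_k=k^{-\alpha}$ and targets in
$$
\mathcal B_r(R)=\Big\{\beta:\ \sum_{k\ge j}\beta_k^2\le R^2j^{-2\alpha r}\ \text{ for all }j\ge1\Big\}.
$$
For $R^2\ge1+1/(2\alpha r)$, this class contains the target $\beta_k=k^{-(1+2\alpha r)/2}$ of D. Wu et al. (2026).

**Teacher.** Let $G$ have $n$ i.i.d. rows distributed as $g$, and let $\Psi$ have $p$ i.i.d. rows distributed as $\psi$. The labels are $y=G\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\tau^2I_n)$ and $\tau>0$ fixed. The variables $G,\Psi,\varepsilon$ are independent. With $F=\Psi\Sigma^{1/2}$ and $Z=GF^{\mathsf T}/\sqrt p$, the teacher's weights and coefficients are
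$$
\hat a=(Z^{\mathsf T}Z+\lambda)^{-1}Z^{\mathsf T}y,\qquad b=F^{\mathsf T}\hat a/\sqrt p .
$$
We put $\ell=\lambda/n$ and assume $0<\ell\le1$.

**Student.** A *student* is any measurable function $\hat\beta$ of $b$ and of independent randomness. It may depend on the feature map, the laws of $x$ and $w$, and all hyperparameters. This includes every procedure that queries the teacher, adaptively or not, and every chain of distillations.

**Effective parameters.** Define
$$
\mu=\ell\vee(n\wedge p)^{-\alpha},\qquad m=\mu^{-1/\alpha},\qquad V_m=\sum_{k\le m}k^{\alpha-1-2\alpha r},\qquad \nu=\frac{\mu^2V_m}{p}.
$$
Here $m$ is the number of modes that the teacher fits, and $V_m$ is the order of the squared RKHS norm of that part of the target. It has order $m^{\alpha(1-2r)}$, $\log(2m)$ or $1$ according as $r<1/2$, $r=1/2$ or $r>1/2$. Set
$$
K_n=n^{\frac1{1+2\alpha r}},\qquad K_\nu=\nu^{-\frac1{1+\alpha+2\alpha r}},\qquad K=\lfloor K_n\wedge K_\nu\rfloor,
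$$
$$
\mathsf R_\star=n^{-\frac{2\alpha r}{1+2\alpha r}}+\nu^{\frac{2\alpha r}{1+\alpha+2\alpha r}}\asymp K^{-2\alpha r}. \tag{1}
$$

Our upper bounds exclude nearly ridgeless teachers at the interpolation threshold.

**Assumption 2.** We have $\ell\ge(n\wedge p)^{-\mathsf C_\lambda}$ for an arbitrary fixed $\mathsf C_\lambda$. Moreover, either $\ell\ge(n\wedge p)^{-\alpha}$ or $n\vee p\ge C_0(n\wedge p)$, where $C_0=C_0(\mathsf C_x)$ is fixed in the proof of Lemma 1.

Constants $c,C>0$, including those implicit in $\asymp$, depend only on $\alpha,r,\tau,\mathsf C_x$ and, in upper bounds, on $R$ and $\mathsf C_\lambda$. All statements are for $n\wedge p\ge C$.

## 4 Optimal test error of the student

### 4.1 Upper bound

Let $\mathrm{df}=\mathrm{Tr}\,[Z^{\mathsf T}Z(Z^{\mathsf T}Z+\lambda)^{-1}]$ and
$$
\bar\theta_n=1-\frac{\mathbb E\,\mathrm{df}}n,\qquad \bar\theta_p=1-\frac{\mathbb E\,\mathrm{df}}p,\qquad \bar\mu=\frac{\ell}{\bar\theta_n\bar\theta_p}.
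$$
The number $\bar\mu$ does not depend on the target, so a student can compute it without labels. It is a finite-sample analogue of the fixed point $\mu_{\mathsf t,2}$ of D. Wu et al. (2026).

**Theorem 1 (Coefficients of the teacher).** *Under Assumptions 1 and 2, $\bar\mu\asymp\mu$. For every $\beta\in\mathcal B_r(R)$ and every $k\ge1$, the error $\Delta_k=(1+\bar\mu k^\alpha)b_k-\beta_k$ satisfies*
$$
\mathbb E\Delta_k^2\le C\Big[\frac1n+k^\alpha\Big(\nu+\frac{\mu m}{np}\Big)\Big].
$$

Thus the samples contribute noise of the same size in every mode, while the features contribute noise that grows with $k$. The teacher's shrinkage can be removed with a single scalar.

**Theorem 2 (An optimal student).** *Under Assumptions 1 and 2, the student*
$$
\hat\beta_k=(1+\bar\mu k^\alpha)\,b_k\,\mathbf 1_{k\le K} \tag{2}
$$
*satisfies $\mathbb E\|\hat\beta-\beta\|^2\le C\,\mathsf R_\star$ for all $\beta\in\mathcal B_r(R)$. The same holds if $b_k$ is replaced by the average of $\phi_k(x)\langle b,g(x)\rangle$ over $n_{\mathsf s}\ge K^{1+2\alpha r}(1+\mu K^\alpha)^2$ fresh inputs.*

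In particular, $4n$ teacher-labeled inputs suffice when $K\le m$. Both theorems are proved in Appendix A.

### 4.2 Lower bound

**Theorem 3 (No student does better).** *Let Assumption 1 hold with Gaussian features, and let $0<\ell\le1$ be arbitrary. Draw the target with independent coordinates $\beta_k\sim\mathcal N(0,k^{-1-2\alpha r})$. Then every student satisfies*
$$
\mathbb P\big(\|\hat\beta-\beta\|^2\ge c\,\mathsf R_\star\big)\ge c .
$$
*Consequently, there is a constant $R_0$ such that, for $R\ge R_0$ and under Assumption 2,*
$$
\inf_{\text{students}}\ \sup_{\beta\in\mathcal B_r(R)}\mathbb E\|\hat\beta-\beta\|^2\asymp\mathsf R_\star .
$$

**Discussion.** The student observes infinitely many real numbers exactly. A variance calculation therefore cannot prove Theorem 3, since the teacher's errors in high modes might reveal its errors in low modes. The proof (Appendix B) instead constructs pairs of configurations that produce *the same teacher function*. We select three neighboring eigendirections of the empirical kernel. In their span, we rotate the features and the teacher's residual around the axis given by the teacher's own coefficients. This preserves the optimality conditions and every prediction, but moves the labels.

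The lower bound remains true if the student is given the teacher's training inputs. Of the input distribution, its proof uses only orthonormality and $\sup_k\mathbb E|\phi_k(x)|^s<\infty$ for each $s$.

## 5 Scaling laws for the test error

As in D. Wu et al. (2026), let $p=n^{\gamma_p}$ and $\lambda=n^{-\gamma_\lambda}$, with $\gamma_p>0$ and $\gamma_\lambda\ge-1$. Put
$$
z=\frac{1+\gamma_\lambda}\alpha\wedge1\wedge\gamma_p,\qquad \bar r=r\wedge\tfrac12 .
$$
Assumption 2 holds for large $n$ unless $\gamma_p=1$ and $\gamma_\lambda>\alpha-1$, and we exclude this case. Throughout this section, Assumption 1 holds with Gaussian features and $R$ is a sufficiently large constant. Proofs are in Appendix C.

**Teacher scaling laws.** The deterministic equivalent of the teacher's error on the power-law target has exponent
$$
\gamma_{\mathsf t}=[2\alpha(r\wedge1)z]\wedge[\gamma_p+(2\alpha\bar r-1)z]\wedge[1-z] \tag{3}
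$$
(Defilippis et al., 2024, Theorem 4.1). Like D. Wu et al. (2026), we use this as the teacher's scaling law. Its maximum is $2\alpha(r\wedge1)/(1+2\alpha(r\wedge1))$, which by their Theorem 4 is also the maximum exponent of an RFRR student.

**Student scaling laws.**

**Theorem 4 (Optimal scaling law).** *The optimal worst-case test error over all students is $\Theta(n^{-\gamma_\star})$, up to a logarithmic factor when $r=1/2$, where*
$$
\gamma_\star=\frac{2\alpha r}{1+2\alpha r}\ \wedge\ \frac{2\alpha r\,[\gamma_p+\alpha(1+2\bar r)z]}{1+\alpha+2\alpha r}.
$$

Unlike $\gamma_{\mathsf t}$, the exponent $\gamma_\star$ is nondecreasing in $z$. At a given width, the least regularized teacher is always a best teacher, even when it is a poor predictor.

### 5.1 Weak-to-strong generalization

**Necessary and sufficient condition.**

**Corollary 1.** *We always have $\gamma_\star\ge\gamma_{\mathsf t}$. Equality holds if and only if*
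$$
r\le1\qquad\text{and}\qquad z=\frac1{1+2\alpha r}\wedge\frac{\gamma_p}{1+2\alpha(r-\bar r)} .
$$

For $r>1$, the failure of RFRR students to improve an optimally tuned teacher is therefore caused by the student's own ridge penalty. The information needed for an improvement is present in the teacher's predictions.

**Critical width.**

**Corollary 2.** *Some choice of $\gamma_\lambda$ gives the minimax exponent $\gamma_\star=2\alpha r/(1+2\alpha r)$ if and only if*
$$
\gamma_p\ge\gamma_c:=\frac{1+\alpha+2\alpha r}{(1+2\alpha r)(1+\alpha+2\alpha\bar r)} .
$$

For example, take $\alpha=r=2$. The best RFRR teacher has exponent $4/5$ and needs width $n^{3/5}$, and no RFRR student exceeds $4/5$. A teacher of width $n^{11/45}$ with $z=\gamma_p$ has exponent only $22/45$. From its predictions, the student (2) attains the minimax exponent $8/9$, and no smaller width exponent allows this.

**Beyond quadratic improvement.**

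**Corollary 3.** *If $r>1/2$ and $z=\gamma_p\le\gamma_c$, then*
$$
\frac{\gamma_\star}{\gamma_{\mathsf t}}=\frac{2r(1+2\alpha)}{1+\alpha+2\alpha r}.
$$
*This ratio exceeds $2$ exactly when $r>1+\alpha$, and increases to $2+1/\alpha$ as $r\to\infty$.*

**Early stopping.** D. Wu et al. (2026) leave the effect of early stopping open. With infinite width and unlimited teacher labels, gradient flow at time $T$ returns $\hat\beta_k=(1-e^{-T\sigma_k})b_k$. More generally, call a student *shrinking* if $\hat\beta_k=\omega_kb_k$ for deterministic $\omega_k\in[0,1]$.

**Proposition 1.** *Let $\mathsf S=\sum_k\mu^2(\sigma_k+\mu)^{-2}k^{-1-2\alpha r}$. The optimal worst-case error of shrinking students has order $\mathsf R_\star+\mathsf S$, and gradient flow attains it at time $T=K^\alpha$. Its exponent is $\gamma_\star\wedge2\alpha(r\wedge1)z$.*

Early stopping thus has the optimal exponent among all students exactly when $2\alpha(r\wedge1)z\ge\gamma_\star$.

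**Weights versus predictions.**

**Proposition 2.** *An estimator given $(F,\hat a)$ can achieve expected error at most $C\big(n^{-2\alpha r/(1+2\alpha r)}+p^{-2\alpha r}\big)$ uniformly on $\mathcal B_r(R)$.*

For $r>1/2$ and $\gamma_p<\gamma_c$, this is polynomially smaller than $\mathsf R_\star$. The teacher's weights then contain information about the target that no number of queries can extract.

## 6 Conclusion

We determined, up to constants, how accurately a target can be learned from the predictions of an RFRR teacher. The answer separates three parts of the teacher's error. Shrinkage can be undone, sampling noise leads to the classical minimax rate, and feature noise leads to a second irreducible rate.

The result has three limitations. The lower bound uses Gaussian features, so it shows that Theorem 2 is sharp over the class of feature maps in Assumption 1, not for each map separately. The optimal student is tuned using $(\alpha,r)$ and knows the kernel. Finally, for nearly ridgeless teachers at the interpolation threshold we prove only the lower bound.

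## References

- Bellec, P. C. and Zhang, C.-H. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 2022.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Burns, C. et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.
- Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- Dang, H., Patil, P., and Rinaldo, A. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565, 2026.
- Defilippis, L., Loureiro, B., and Misiakiewicz, T. Dimension-free deterministic equivalents and scaling laws for random feature regression. *NeurIPS*, 2024.
- El Karoui, N. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 2018.
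- Han, Q. and Xu, X. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.
- Ildiz, M. E., Gozeten, H. A., Taga, E. O., Mondelli, M., and Oymak, S. High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. *ICLR*, 2025.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. Implicit regularization of random feature models. *ICML*, 2020.
- Javanmard, A. and Montanari, A. Hypothesis testing in high-dimensional regression under the Gaussian random design model. *IEEE Trans. Inf. Theory*, 2014.
- Lin, L., Wu, J., Kakade, S., Bartlett, P., and Lee, J. Scaling laws in linear regression: Compute, parameters, and data. *NeurIPS*, 2024.
- Maloney, A., Roberts, D., and Sully, J. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.
- Medvedev, M., Lyu, K., Yu, D., Arora, S., Li, Z., and Srebro, N. Weak-to-strong generalization even in random feature networks, provably. arXiv:2503.02877, 2025.
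- Mendelson, S. Learning without concentration. *J. ACM*, 2015.
- Moniri, B. and Hassani, H. On the mechanisms of weak-to-strong generalization: A theoretical perspective. 2025.
- Oliveira, D. and Paquette, E. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
- Rudelson, M. and Vershynin, R. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 2007.
- Rudi, A. and Rosasco, L. Generalization properties of learning with random features. *NeurIPS*, 2017.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.
- Wu, D., Chen, L., Misiakiewicz, T., and Mondelli, M. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
- Wu, W., Zhang, F., Zhang, H., and Fang, C. What makes a strong model? A unified spectral analysis of knowledge transfer over high-dimensional linear regression. arXiv:2606.01292, 2026.
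- Zeinalpour, M. and Najafi, A. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.

---

## Notation

Throughout the appendices,
$$
U=G/\sqrt n,\qquad \tilde y=y/\sqrt n,\qquad \mathcal K=U\Sigma U^{\mathsf T}.
$$
For deterministic $x>0$, we write $Y=O_*(x)$ if for each $s\ge1$ there is $C_s$ such that $\|Y\|_{L^s}\le C_sx$ whenever $n\wedge p\ge C_s$. These bounds are uniform in all indices. They add by Minkowski's inequality and multiply by Hölder's inequality.

Assumption 1 with $A$ of rank one shows that $g$ and $\psi$ are sub-Gaussian. Let $\zeta$ be either of them. If a vector $h$ and a p.s.d. operator $M$ are independent of $\zeta$, conditioning gives:

- $\|h\|=O_*(x)$ implies $\langle\zeta,h\rangle=O_*(x)$;
- $\|M\|_F=O_*(x)$ implies $\zeta^{\mathsf T}M\zeta-\mathrm{Tr}M=O_*(x)$;
- $\mathrm{Tr}M=O_*(x)$ implies $\zeta^{\mathsf T}M\zeta=O_*(x)$.

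For $\beta\in\mathcal B_r(R)$ and nondecreasing weights $c_k\ge0$, summation by parts gives
$$
\sum_kc_k\beta_k^2\le C\sum_kc_kk^{-1-2\alpha r}. \tag{4}
$$

## A Proof of Theorems 1 and 2: The optimal student

The teacher solves a ridge problem whose independent rows are the samples. It also solves one whose independent rows are the features. We prove one estimate for a generic ridge problem and apply it to both.

### A.1 A generic ridge problem

Let $N\in\{n,p\}$, and let the *rows* $\zeta_1,\dots,\zeta_N$ be i.i.d. copies of $\psi$ or of $(g,\varepsilon_1/\tau)$. Let $L$ be a Hilbert–Schmidt operator and $e_*$ a square-summable vector, possibly random but jointly independent of the rows. If the rows have the extra noise coordinate, the range of $L$ is orthogonal to it.

Let $X$ have rows $\zeta_i^{\mathsf T}L/\sqrt N$, and put
$$
H=\frac1N\sum_i\zeta_i\zeta_i^{\mathsf T},\qquad A=L^{\mathsf T}L,\qquad \hat A=X^{\mathsf T}X,\qquad \mathcal G=XX^{\mathsf T},
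$$
$$
a_\kappa=(\hat A+\kappa)^{-1}L^{\mathsf T}He_*,\qquad e_\kappa=e_*-La_\kappa .
$$
The normal equations read $L^{\mathsf T}He_\kappa=\kappa a_\kappa$. A superscript $\mathcal I$, with $|\mathcal I|\le2$, means that the rows in $\mathcal I$ are deleted while the normalization by $N$ is kept.

**Lemma 1.** *Suppose that $(LL^{\mathsf T})_{kk}=O_*(k^{-\alpha})$ and $\kappa\ge\ell$, and that either $\kappa\ge N^{-\alpha}$ or $\operatorname{rank}L\le N/C_0$. Then $\mathrm{Tr}[A(A+\kappa)^{-1}]=O_*(N)$, and there is $\Xi\ge1$ with $\Xi=O_*(1)$ such that $A+\kappa\preceq\Xi(\hat A^{\mathcal I}+\kappa)$ for all $|\mathcal I|\le2$.*

*Proof.* Let $\mathcal T$ be the sum of the eigenvalues of $A$ with index above $N/C_0$. In the first case, Ky Fan's principle gives $\mathcal T\le\sum_{k>N/C_0}(LL^{\mathsf T})_{kk}=O_*(N\kappa)$. In the second case $\mathcal T=0$. The trace bound follows from $\mathrm{Tr}[A(A+\kappa)^{-1}]\le N/C_0+\mathcal T/\kappa$.

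Condition on $L$ and put $\kappa'=\kappa\vee(C_0\mathcal T/N)$. Then $d':=\mathrm{Tr}[A(A+\kappa')^{-1}]\le2N/C_0$. Consider
$$
\mathcal U=\{u:\|Lu\|=1,\ \kappa'\|u\|^2\le1\},\qquad f_u(\zeta)=|\langle\zeta,Lu\rangle|\wedge1 .
$$
The Paley–Zygmund inequality gives $\mathbb Ef_u\ge c_0(\mathsf C_x)>0$ on $\mathcal U$. Since $\|(A+\kappa')^{1/2}u\|^2\le2$ on $\mathcal U$, symmetrization and contraction give
$$
\mathbb E\sup_{u\in\mathcal U}\Big|\frac1N\sum_if_u(\zeta_i)-\mathbb Ef_u\Big|\le4\sqrt{2d'/N}\le8/\sqrt{C_0}.
$$
Fix $C_0=(32/c_0)^2$. By the bounded differences inequality, with probability at least $1-e^{-cN}$ we have $N^{-1}\sum_{i\notin\mathcal I}f_u(\zeta_i)\ge c_0/2$ for all $u\in\mathcal U$ and $|\mathcal I|\le2$.

On this event $\langle u,\hat A^{\mathcal I}u\rangle\ge c_0^2/4$ on $\mathcal U$. By homogeneity $A\preceq4c_0^{-2}\hat A^{\mathcal I}+\kappa'$, so we take $\Xi=1+4c_0^{-2}+\kappa'/\kappa$. Off this event we take $\Xi=1+\mathrm{Tr}A/\kappa$. The latter quantity is $O_*(N^{\mathsf C_\lambda})$, which the exponentially small probability absorbs. ∎

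**Lemma 2.** *Let $\mathcal Z$ have $N$ i.i.d. rows distributed as $g$ or $\psi$. With probability at least $1-CNe^{-c\sqrt N}$, we have $\mathcal Z\Sigma\mathcal Z^{\mathsf T}/N\succeq cN^{-\alpha}I$.*

*Proof.* Let $\mathcal Z_J$ consist of the first $J=C_1N$ columns. By Assumption 1, all diagonal entries of $\mathcal Z_J\mathcal Z_J^{\mathsf T}$ are at least $J/2$ with the stated probability. The off-diagonal part equals $4\,\mathbb E_P[P\mathcal Z_J\mathcal Z_J^{\mathsf T}(I-P)]$, where $P$ projects onto a uniformly random set of row indices.

For a matrix with at most $N$ independent isotropic sub-Gaussian rows in dimension $d$, the operator norm has $L^N$ norm at most $C(\sqrt N+\sqrt d)$ (Vershynin, 2012, Theorem 5.39). Apply this first to $(I-P)\mathcal Z_J$. Then apply it, conditionally, to the remaining rows projected onto the row span of that matrix, which has dimension at most $N$. It follows that the operator norm of the off-diagonal part has $L^N$ norm at most $C\sqrt{NJ}$.

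For large $C_1$, Markov's inequality bounds this operator norm by $J/4$ with probability at least $1-e^{-N}$. Finally, $\mathcal Z\Sigma\mathcal Z^{\mathsf T}\succeq J^{-\alpha}\mathcal Z_J\mathcal Z_J^{\mathsf T}$. ∎

**Lemma 3.** *In the setting of Lemma 1, put $\bar a=(A+\kappa)^{-1}L^{\mathsf T}e_*$ and $h=e_*-L\bar a$. Suppose that $\|h\|=O_*(\eta)$.*

*(a) If $\mathrm{Tr}[A(A+\kappa)^{-1}]=O_*(d)$, then $\|(A+\kappa)^{1/2}(a_\kappa-\bar a)\|=O_*(\eta\sqrt{d/N})$.*

*(b) Suppose that $\|(\mathcal G+\ell)^{-1}\|=O_*(1/\kappa)$. Put $e=e_\ell$, $\theta=\frac\ell N\mathrm{Tr}(\mathcal G+\ell)^{-1}$ and $\bar\theta=\mathbb E\theta$. Then $\|e\|=O_*(\eta)$ and $\bar\theta\asymp\ell/\kappa$.*

*(c) In the setting of (b), suppose that $\theta/\bar\theta-1=O_*(N^{-1/2})$. If $\|u\|=O_*(1)$ and $(u,L,e_*)$ is independent of the rows, then*
$$
\big\|\langle u,He\rangle/\bar\theta-\langle u,e\rangle\big\|_{L^2}\le C\eta/\sqrt N .
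$$

*Proof.* **(a)** Since $L^{\mathsf T}h=\kappa\bar a$,
$$
a^{\mathcal I}_\kappa-\bar a=(\hat A^{\mathcal I}+\kappa)^{-1}(A+\kappa)^{1/2}\omega,\qquad \omega=(A+\kappa)^{-1/2}L^{\mathsf T}(H^{\mathcal I}-I)h .
$$
Up to at most two terms of norm $O_*(\eta\sqrt d/N)$, the vector $\omega$ is an average of $N$ conditionally independent centered vectors of norm $O_*(\eta\sqrt d)$. The Marcinkiewicz–Zygmund inequality gives $\|\omega\|=O_*(\eta\sqrt{d/N})$. By Lemma 1,
$$
\|(A+\kappa)^{1/2}(a^{\mathcal I}_\kappa-\bar a)\|\vee\|(\hat A^{\mathcal I}+\kappa)^{1/2}(a^{\mathcal I}_\kappa-\bar a)\|\le\Xi\|\omega\|. \tag{5}
$$

**(b)** We have $e_\kappa=h-L(a_\kappa-\bar a)$ and $\langle h,Hh\rangle=O_*(\eta^2)$. Hence (5), with $d=N$, gives $\|e_\kappa\|^2+\langle e_\kappa,He_\kappa\rangle=O_*(\eta^2)$. Let $\rho_i=\langle\zeta_i,e_\kappa\rangle/\sqrt N$. The normal equations give $a_\ell-a_\kappa=(1-\ell/\kappa)(\hat A+\ell)^{-1}X^{\mathsf T}\rho$. Therefore
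$$
\|e-e_\kappa\|^2\le\Xi\,\rho^{\mathsf T}\mathcal G(\mathcal G+\kappa)(\mathcal G+\ell)^{-2}\rho\le\Xi\big(1+\kappa\|(\mathcal G+\ell)^{-1}\|\big)\|\rho\|^2=O_*(\eta^2).
$$
Deleting rows replaces $\mathcal G$ by a principal submatrix, which cannot lower its least eigenvalue. So the same argument gives $\|e^{\mathcal I}\|=O_*(\eta)$.

Put $\Lambda=\kappa/\ell$ and $M=L(\hat A+\ell)^{-1}L^{\mathsf T}$. Lemma 1 gives $M^{\mathcal I}\preceq\Lambda\Xi\,L(A+\kappa)^{-1}L^{\mathsf T}$, so
$$
\|M^{\mathcal I}\|=O_*(\Lambda),\qquad \mathrm{Tr}M^{\mathcal I}=O_*(\Lambda N),\qquad \|M^{\mathcal I}\|_F=O_*(\Lambda\sqrt N). \tag{6}
$$
Let $q_i=\zeta_i^{\mathsf T}M^i\zeta_i/N=O_*(\Lambda)$. The Schur complement formula gives
$$
\theta_i:=\frac1{1+q_i}=\ell\,[(\mathcal G+\ell)^{-1}]_{ii}=O_*(1/\Lambda),
$$
and $\theta$ is the average of the $\theta_i$. By convexity, $1/\theta\le N^{-1}\sum_i(1+q_i)=O_*(\Lambda)$. Thus $\bar\theta\asymp1/\Lambda$.

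**(c)** The operator $M^i-M$ has rank at most one and lies between $0$ and $M^i$. By (6), $q_i-\mathrm{Tr}M/N=O_*(\Lambda/\sqrt N)$. Hence $\theta_i-\theta_j=\theta_i\theta_j(q_j-q_i)=O_*(\Lambda^{-1}N^{-1/2})$. Averaging over $j$ and using the hypothesis yields $\theta_i/\bar\theta-1=O_*(N^{-1/2})$.

The Sherman–Morrison formula gives
$$
\langle\zeta_i,e\rangle=\theta_i\langle\zeta_i,e^i\rangle,\qquad e-e^i=-\frac{\theta_i}N\langle\zeta_i,e^i\rangle M^i\zeta_i .
$$
By (6), $\|e-e^i\|=O_*(\eta/\sqrt N)$. In the same way, $\|e^i-e^{ij}\|=O_*(\eta/\sqrt N)$. With $\xi_i=\langle u,\zeta_i\rangle\langle\zeta_i,e^i\rangle-\langle u,e^i\rangle$,
$$
\frac{\langle u,He\rangle}{\bar\theta}-\langle u,e\rangle=\frac1N\sum_i\Big[\Big(\frac{\theta_i}{\bar\theta}-1\Big)\langle u,\zeta_i\rangle\langle\zeta_i,e^i\rangle+\langle u,e^i-e\rangle+\xi_i\Big].
$$
The first two terms in the bracket are $O_*(\eta/\sqrt N)$.

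For $j\ne i$, define $\xi_i^j$ like $\xi_i$, with $e^{ij}$ in place of $e^i$. Both $\xi_i$ and $\xi_i^j$ have mean zero with respect to $\zeta_i$, and $\xi_i^j$ does not depend on $\zeta_j$. Consequently
$$
|\mathbb E\xi_i\xi_j|=|\mathbb E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)|\le C\eta^2/N .
$$
Since also $\mathbb E\xi_i^2\le C\eta^2$, the average of the $\xi_i$ has second moment at most $C\eta^2/N$. ∎

### A.2 Proof of Theorem 1

**The two ridge problems.** Let $v=G^{\mathsf T}(y-Z\hat a)/n$. The teacher's normal equations are
$$
\ell\hat a=Fv/\sqrt p. \tag{7}
$$

On the *sample side*, take $N=n$, $\zeta_i=(g_i,\varepsilon_i/\tau)$, $La=(F^{\mathsf T}a/\sqrt p,0)$ and $e_*=(\beta,\tau)$. Then $X=Z/\sqrt n$, $A=\Psi\Sigma\Psi^{\mathsf T}/p$, $a_\ell=\hat a$, and
$$
e=(\beta-b,\tau),\qquad (He)_k=v_k,\qquad \bar\theta=\bar\theta_n .
$$

On the *feature side*, take $N=p$, the rows of $\Psi$ as the $\zeta_j$, $L=\Sigma^{1/2}U^{\mathsf T}$ and $e_*=L\tilde y$. Then $X=Z^{\mathsf T}/\sqrt n$, $A=\mathcal K$ and $a_\ell=Z\hat a/\sqrt n$. Using (7),
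$$
e=\Sigma^{1/2}v,\qquad (He)_k=\ell b_k/\sqrt{\sigma_k},\qquad \bar\theta=\bar\theta_p .
$$

Call the side with $N_1=n\wedge p$ rows *short*, and the other side, with $N_2=n\vee p$ rows, *long*. Break ties arbitrarily. Use $\kappa=\mu$ on the short side and $\kappa=\ell$ on the long side. The values $\kappa_n,\kappa_p$ used on the sample and feature sides then satisfy $\kappa_n\kappa_p=\mu\ell$.

**Checking the hypotheses.** Lemma 1 applies on the short side because $\mu\ge N_1^{-\alpha}$. It applies on the long side by Assumption 2, since $\operatorname{rank}L\le N_1$. Moreover,
$$
\|(A_{\rm long}+\ell)^{-1}\|=O_*(1/\mu). \tag{8}
$$
This is trivial if $\ell=\mu$. Otherwise $\mu=N_1^{-\alpha}$, and it follows from Lemma 2, using $1/\ell\le N_1^{\mathsf C_\lambda}$ on the exceptional event.

Since $\mathcal G_{\rm short}=\hat A_{\rm long}$, Lemma 1 and (8) give $\|(\mathcal G_{\rm short}+\ell)^{-1}\|=O_*(1/\mu)$. This is the hypothesis of Lemma 3(b) on the short side. On the long side that hypothesis is trivial.

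Next consider $T=\ell\,\mathrm{Tr}(\mathcal G_{\rm short}+\ell)^{-1}=N_1-\mathrm{df}$. By interlacing, deleting a short row changes $T$ by at most $\ell\|(\mathcal G_{\rm short}+\ell)^{-1}\|=O_*(\ell/\mu)$. By Sherman–Morrison, deleting the long row $i$ changes it by at most
$$
\ell\|(\hat A^i_{\rm long}+\ell)^{-1}\|\frac{q_i}{1+q_i}\le\ell\|(\hat A_{\rm long}+\ell)^{-1}\|\,q_i=O_*\Big(\frac\ell\mu\,\frac{N_1}{N_2}\Big).
$$
Here $q_i=O_*(N_1/N_2)$ because, on the long side, $M^i$ has rank at most $N_1$ and norm $O_*(1)$.

Burkholder's inequality for the martingale that reveals the $n+p$ rows one at a time now gives $T-\mathbb ET=O_*(\ell\sqrt{N_1}/\mu)$. On either side $\theta-\bar\theta=(T-\mathbb ET)/N$. Thus the hypothesis of Lemma 3(c) holds on both sides.

**The size of $h$.** On the sample side $\|h\|\le\|e_*\|\le C$, so we take $\eta=1$. On the feature side $h=\kappa_pL(\mathcal K+\kappa_p)^{-1}\tilde y$. Put
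$$
\hat V=\tilde y^{\mathsf T}\mathcal K(\mathcal K+\mu)^{-2}\tilde y .
$$
Then $\|h\|\le\kappa_p\|(\mathcal K+\mu)(\mathcal K+\kappa_p)^{-1}\|\,\hat V^{1/2}$. The operator norm equals $1$ if the feature side is short, and is $O_*(1)$ by (8) if it is long.

To bound $\hat V$, use the rows and the vector $e_*$ of the sample side, but with $La=(\Sigma^{1/2}a,0)$ and $\kappa=\mu$. In this problem $\hat V=\|a_\mu\|^2$ and $\mathrm{Tr}[\Sigma(\Sigma+\mu)^{-1}]\le Cm$. By (4),
$$
\|\bar a\|^2=\sum_k\frac{\sigma_k\beta_k^2}{(\sigma_k+\mu)^2}\le\sum_k(k\wedge m)^\alpha\beta_k^2\le CV_m .
$$
Lemma 3(a) gives $\hat V=O_*(V')$, where $V'=V_m+m/(n\mu)$. So on the feature side we may take $\eta=\kappa_p\sqrt{V'}$.

**Combining the two sides.** Lemma 3(b) gives $\bar\mu\asymp\kappa_n\kappa_p/\ell=\mu$. Lemma 3(c), with $u$ the $k$-th coordinate vector, gives
$$
\Big\|\frac{v_k}{\bar\theta_n}-(\beta_k-b_k)\Big\|_{L^2}\le\frac C{\sqrt n},\qquad \Big\|\frac{\ell b_k}{\bar\theta_p\sqrt{\sigma_k}}-\sqrt{\sigma_k}\,v_k\Big\|_{L^2}\le C\kappa_p\sqrt{\frac{V'}p}.
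$$
Divide the second estimate by $\bar\theta_n\sqrt{\sigma_k}$, use $\kappa_p/\bar\theta_n\asymp\mu$, and add the first. This gives
$$
\|\Delta_k\|_{L^2}\le C\big(n^{-1/2}+\mu\sqrt{k^\alpha V'/p}\big).
$$
Since $\mu^2V'/p=\nu+\mu m/(np)$, the theorem follows. ∎

### A.3 Proof of Theorem 2

By the definition of $K$, both $1/n$ and $K^\alpha\nu$ are at most $K^{-1-2\alpha r}$. If $K\le m$, then $K^\alpha\mu m/(np)\le1/n$, because $m\le p$. If $K>m$, then $m/n\le m^{-2\alpha r}\le C\mu V_m$, so $\mu m/(np)\le C\nu$. In both cases Theorem 1 gives
$$
\mathbb E\Delta_k^2\le CK^{-1-2\alpha r}\big(1\vee(k/K)^\alpha\big). \tag{9}
$$
Sum over $k\le K$ and add $\sum_{k>K}\beta_k^2\le R^2K^{-2\alpha r}$ to obtain the first claim.

Lemma 3(b) on the sample side gives $\|b\|=O_*(1)$. The empirical estimate of $b_k$ therefore has mean squared error at most $C/n_{\mathsf s}$. This adds at most $CK(1+\mu K^\alpha)^2/n_{\mathsf s}\le CK^{-2\alpha r}$ to the bound. ∎

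## B Proof of Theorem 3: Lower bound for all students

We use two elementary facts.

**(F1)** Let $Y_j\ge0$ be finitely many random variables with $\mathbb P(Y_j\ge c_j)\ge\pi$ for numbers $c_j\ge0$. Then, under any dependence,
$$
\mathbb P\Big(\sum_jY_j\ge\frac\pi2\sum_jc_j\Big)\ge\frac\pi{2-\pi}.
$$
Indeed, $\sum_jc_j\mathbf 1_{Y_j\ge c_j}/\sum_jc_j$ lies in $[0,1]$ and has mean at least $\pi$.

**(F2)** A p.s.d. quadratic form in a centered Gaussian vector, or in independent random signs, is at least half its mean with probability at least $1/12$. This is the Paley–Zygmund inequality, since the second moment is at most three times the squared mean.

### B.1 A rotation that preserves the teacher

**Lemma 4.** *There is an absolute constant $c>0$ with the following property. Let $A\succ0$ be a $p\times p$ matrix, $a_0\in\mathbb R^p$ and $q=\mathrm{Tr}(A^{-1})/p$. Let $S$ be a $3\times3$ diagonal matrix with diagonal entries in $[\sigma,1.01\sigma]$. Let $W\in\mathbb R^{p\times3}$ have i.i.d. $\mathcal N(0,1/p)$ entries. Let $Y\in\mathbb R^3$ be an independent Gaussian vector with any mean and with covariance $\succeq\delta^2I$, where*
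$$
0<\delta^2\le\frac{\|a_0\|^2}{p\,\sigma q^2}.
$$
*Let $\hat a$ minimize $(a-a_0)^{\mathsf T}A(a-a_0)+\|Y-S^{1/2}W^{\mathsf T}a\|^2$. Then every measurable function $\hat Y$ of $(\hat a,W^{\mathsf T}\hat a)$ satisfies $\mathbb P(\|\hat Y-Y\|\ge c\delta)\ge c$.*

*Proof.* Divide the objective by $\sigma$, and then rescale $a,a_0,Y$ by a common factor. This reduces the claim to $\sigma=\delta=1$ and $\|a_0\|^2/p\ge q^2$. Put
$$
D=S^{-1},\quad \vartheta=S^{-1/2}Y,\quad \xi=W^{\mathsf T}a_0,\quad Q=W^{\mathsf T}A^{-1}W,\quad s=W^{\mathsf T}\hat a,\quad t=S(\vartheta-s).
$$
Then $0.99I\preceq D\preceq I$, and $\vartheta$ has covariance $\succeq0.99I$. The optimality condition gives
$$
\hat a=a_0+A^{-1}Wt,\qquad s=\xi+Qt,\qquad \vartheta=s+Dt=\xi+(Q+D)t. \tag{10}
$$

**Step 1: $t$ is not close to the line through $s$.** Write $x=(Q+D)^{-1}\vartheta$ and $w=(Q+D)^{-1}\xi$. Then $t=x-w$ and $s=Qx+Dw$, so the cross product is
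$$
t\times s=[x\times Qx-w\times Dw]+[x\times Dw+Qx\times w].
$$
The symmetry $W\mapsto-W$, with $\vartheta$ fixed, preserves the first bracket and reverses the second. Since $Qx=\vartheta-Dx$ and $\|x\|\le1.01\|\vartheta\|$, the second bracket differs from $\vartheta\times w$ by at most $0.03\|\vartheta\|\|w\|$.

The vector $w_0=(Q+I)^{-1}\xi$ satisfies $\|w_0-w\|\le0.01\|w\|$. Its direction is uniform, by rotation invariance of $W$, and independent of $\vartheta$. Thus $\|\vartheta\times w_0\|\ge\frac{\sqrt3}2\|\vartheta\|\|w_0\|$ on an event of probability $1/2$ that is invariant under $W\mapsto-W$. On that event the second bracket has norm at least $0.8\|\vartheta\|\|w\|$. For at least one of $W$ and $-W$, adding the first bracket does not reduce this norm. Hence
$$
\mathbb P\big(\|t\times s\|\ge0.8\|\vartheta\|\|w\|\big)\ge1/4 .
$$

Next, $\|w\|\ge\|\xi\|/(1+\|Q\|)$ and $\|Qx\|\le(1.01\|Q\|\wedge2.01)\|\vartheta\|$. These give
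$$
\frac{\|s\|}{\|\vartheta\|\|w\|}\le\frac{4\|Q\|}{\|\xi\|}+\frac1{\|\vartheta\|}.
$$
We have $\mathbb E\|Q\|\le\mathbb E\,\mathrm{Tr}Q=3q$. Also, $\xi$ is Gaussian with covariance $\succeq q^2I$, and $\vartheta$ has density at most $1$. So the right side is below an absolute constant with probability at least $15/16$. Therefore, for an absolute $c_1\in(0,1)$, the event
$$
\mathcal A=\{s\ne0,\ \operatorname{dist}(t,\mathbb Rs)\ge c_1\}
$$
has probability at least $3/16$.

**Step 2: the rotation.** Regard all variables as functions of $\omega=(W,t)$ through (10). Let $\mathfrak m$ be the product of the law of $W$ and Lebesgue measure in $t$, and let $\pi$ be the density of $\vartheta$. For fixed $W$ the map $t\mapsto\vartheta$ is affine. So $\omega$ has density
$$
f=\pi(\vartheta)\det(Q+D)
$$
with respect to $\mathfrak m$.

The group $SO(3)$ acts by $O\cdot(W,t)=(WO^{\mathsf T},Ot)$. This action preserves $\mathfrak m$, $\hat a$ and $\mathcal A$. It sends $s$ to $Os$ and $Q$ to $OQO^{\mathsf T}$.

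For $\omega\in\mathcal A$, let $O_\omega$ be the rotation about the oriented axis $s$, through the angle in $(0,\pi)$ for which $\|O_\omega t-t\|=c_1$. Off $\mathcal A$, put $O_\omega=I$. Define $\Phi(\omega)=O_\omega\cdot\omega$. Since $O_\omega s=s$, the map $\Phi$ preserves the observation $(\hat a,s)$.

It also preserves $\mathfrak m$. Indeed, $\Phi(O\cdot\omega)=OO_\omega\cdot\omega$ for all $O\in SO(3)$. With $dO$ the Haar probability measure, every measurable $h\ge0$ therefore satisfies
$$
\int h\circ\Phi\,d\mathfrak m=\iint h(OO_\omega\cdot\omega)\,dO\,d\mathfrak m=\iint h(O\cdot\omega)\,dO\,d\mathfrak m=\int h\,d\mathfrak m .
$$

**Step 3: comparing densities.** On $\mathcal A$, the map $\Phi$ moves $\vartheta$ by $D(O_\omega t-t)$, whose norm lies in $[c_1/2,c_1]$. For every rotation $O$,
$$
\det(OQO^{\mathsf T}+D)\ge\det(Q+0.99I)\ge0.99^3\det(Q+D).
$$
Let $\mathcal A'\subset\mathcal A$ require in addition that $\vartheta$ lie within Mahalanobis distance $7$ of its mean. By Markov's inequality, $\mathbb P(\mathcal A')\ge3/16-3/49\ge1/8$. On $\mathcal A'$, a displacement of norm at most $1$ changes $\pi$ by a bounded factor. So $f\circ\Phi\ge cf$ on $\mathcal A'$.

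Let $\mathcal E=\{\|S^{-1/2}\hat Y-\vartheta\|\ge c_1/4\}$. The estimator takes the same value at $\omega$ and $\Phi(\omega)$. For $\omega\in\mathcal A$, at least one of these two points therefore lies in $\mathcal E$. Hence
$$
2\,\mathbb P(\mathcal E)=\int\big[\mathbf 1_{\mathcal E}f+(\mathbf 1_{\mathcal E}f)\circ\Phi\big]d\mathfrak m\ge\int_{\mathcal A'}\big(f\wedge(f\circ\Phi)\big)\,d\mathfrak m\ge c .
$$
Since $S\succeq I$, we have $\|\hat Y-Y\|\ge c_1/4$ on $\mathcal E$. ∎

### B.2 The empirical spectrum

Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $\mathcal K$, with orthonormal eigenvectors $u_j$. Under the prior of Theorem 3 and given $G$, the vector $\tilde y$ is centered Gaussian with covariance
$$
\mathcal C=U\,\mathrm{diag}(k^{-1-2\alpha r})\,U^{\mathsf T}+(\tau^2/n)I .
$$
Let $U_J$ consist of the first $J$ columns of $U$. Let $\mathcal K_{>J}$ be the contribution of the other columns to $\mathcal K$.

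**Lemma 5.** *Fix $\epsilon>0$. For large $n$ and each integer $1\le M\le n^{1-\epsilon}$, there is an event $\mathcal D_M$, determined by $G$ and of probability at least $0.99$, on which*
$$
\tfrac12(2M)^{-\alpha}\le s_{2M}\le s_M\le2M^{-\alpha},\qquad \sum_{j\le2M}u_j^{\mathsf T}\mathcal C^{-1}u_j\le CM^{2+2\alpha r}.
$$

*Proof.* We use Rudelson's inequality in dimension-free form (see Rudelson & Vershynin, 2007). For i.i.d. vectors $x_i$ in a Hilbert space with second-moment operator $\Gamma$, it gives, after symmetrization,
$$
\mathbb E\Big\|\frac1n\sum_ix_ix_i^{\mathsf T}-\Gamma\Big\|\le C\big(\sqrt{\|\Gamma\|\varrho}+\varrho\big),\qquad \varrho=\frac{\log n}n\,\mathbb E\max_{i\le n}\|x_i\|^2 .
$$
Apply it to $x=(g_k)_{k\le J}$ and to $x=(\sqrt{\sigma_k}g_k)_{k>J}$. In both cases $\mathrm{Tr}\,\Gamma\le C(J+1)\|\Gamma\|$. The coordinate moment bounds give $\mathbb E\max_i\|x_i\|^2\le C_sn^{1/s}\mathrm{Tr}\,\Gamma$ for every $s$. So for each $0\le J\le n^{1-\epsilon/2}$, with probability $1-o(1)$ uniformly in $J$,
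$$
\tfrac12I\preceq U_J^{\mathsf T}U_J\preceq2I,\qquad \|\mathcal K_{>J}\|\le2(J+1)^{-\alpha}. \tag{11}
$$
Taking $J=M-1$ and $J=2M$ gives the eigenvalue bounds.

Now take $J=16M$, so that $\|\mathcal K_{>J}\|\le s_{2M}/2$. Let $P$ project onto the range of $U_J$. For $j\le2M$ we have $s_jP^\perp u_j=P^\perp\mathcal K_{>J}u_j$. Splitting $u_j=Pu_j+P^\perp u_j$ gives $\|P^\perp u_j\|\le2\|\mathcal K_{>J}Pu_j\|/s_{2M}$. Since $P\preceq2U_JU_J^{\mathsf T}$,
$$
\sum_{j\le2M}\|P^\perp u_j\|^2\le\frac{4\,\mathrm{Tr}(P\mathcal K_{>J}^2)}{s_{2M}^2}\le\frac{4\,\mathrm{Tr}(U_J^{\mathsf T}\mathcal K_{>J}U_J)}{s_{2M}} .
$$
The inner product of two distinct columns of $U$ has second moment at most $C/n$. So the last trace has expectation at most $CJ^{2-\alpha}/n$. By Markov's inequality, the left side is at most $CM^2/n$ outside a further event of probability $0.005$.

Finally, $\mathcal C\succeq\frac12J^{-1-2\alpha r}P+(\tau^2/n)P^\perp$. Inverting this inequality gives $\sum_{j\le2M}u_j^{\mathsf T}\mathcal C^{-1}u_j\le CM^{2+2\alpha r}+CM^2$. ∎

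### B.3 Proof of the theorem

We condition on the student's own randomness throughout.

**The sample term.** Given $G,\Psi,y$ and the other target coordinates, $\beta_k$ is Gaussian with precision $k^{1+2\alpha r}+\|G_{\cdot k}\|^2/\tau^2$. For $k\le K_n$, this precision is at most $Cn$ with probability at least $1/2$. Hence $\mathbb P((\hat\beta_k-\beta_k)^2\ge c/n)\ge1/4$. By (F1), $\|\hat\beta-\beta\|^2\ge cK_n^{-2\alpha r}$ with probability at least $c$.

This proves the bound unless $K_\nu\le\epsilon_0K_n$, where the constant $\epsilon_0\le1$ is chosen at the end. Assume this inequality from now on, so that $K=\lfloor K_\nu\rfloor$. Note that $K$ is large, since $\nu\le1/p$.

**The relevant scales are below $n$.** We have $K_\nu\le n^{1/(1+2\alpha r)}$. If $m>K_\nu$, then $p\ge m$ and $V_m\le Cm^{\alpha-\alpha\bar r}$ give
$$
n\ge K_\nu^{1+2\alpha r}=K_\nu^{-\alpha}/\nu\ge\mu/\nu=pm^\alpha/V_m\ge c\,m^{1+\alpha\bar r}.
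$$
Thus $3(m\vee K)\le n^{1-\epsilon}$ for some $\epsilon=\epsilon(\alpha,r)>0$, and Lemma 5 applies at all scales used below. In particular, if $\ell<\mu$, then $m=n\wedge p$, and this forces $m=p$.

**Diagonalizing the teacher.** Write $U\Sigma^{1/2}=\sum_{j\le n}\sqrt{s_j}\,u_jv_j^{\mathsf T}$, and extend $(v_j)$ to an orthonormal basis of $\ell_2$. Put
$$
w_j=\Psi v_j/\sqrt p,\qquad Y_j=u_j^{\mathsf T}\tilde y .
$$
Because the features are Gaussian, the $w_j$ are i.i.d. $\mathcal N(0,I_p/p)$ and independent of $(G,\beta,\varepsilon)$. The teacher satisfies
$$
\hat a=\arg\min_a\ \sum_{j\le n}\big(Y_j-\sqrt{s_j}\langle w_j,a\rangle\big)^2+\ell\|a\|^2,\qquad b=\sum_{j\ge1}\langle w_j,\hat a\rangle\,\Sigma^{1/2}v_j .
$$
For a triple $B\subset\{1,\dots,n\}$, let $\mathcal F_B$ be generated by $G$ and all $w_j,Y_j$ with $j\notin B$. With sums over $j\le n$, define
$$
A_B=\ell I+\sum_{j\notin B}s_jw_jw_j^{\mathsf T},\qquad a_B=A_B^{-1}\sum_{j\notin B}\sqrt{s_j}\,Y_jw_j,\qquad q_B=\mathrm{Tr}(A_B^{-1})/p .
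$$
Given $\mathcal F_B$, the objective is, up to an additive constant, that of Lemma 4 with
$$
A=A_B,\qquad a_0=a_B,\qquad W=(w_j)_{j\in B},\qquad S=\mathrm{diag}(s_j)_{j\in B}.
$$
Under this conditioning, **the entire vector $b$ is a function of $(\hat a,W^{\mathsf T}\hat a)$**. Also, $Y_B$ is Gaussian, independent of $W$, with precision matrix $(u_i^{\mathsf T}\mathcal C^{-1}u_j)_{i,j\in B}$.

**Choosing the triples.** Put
$$
c_j=\frac{s_j\,u_j^{\mathsf T}\mathcal Cu_j}{(s_j+\mu)^2},\qquad \bar V=\sum_{j\le n}c_j .
$$
Let $M\le m$ be a power of two. On $\mathcal D_M$ we have $s_j/(s_j+\mu)^2\ge cM^\alpha$ for $M\le j<2M$. Using $u_j^{\mathsf T}\mathcal Cu_j\ge1/(u_j^{\mathsf T}\mathcal C^{-1}u_j)$ and Cauchy–Schwarz, we get
$$
\sum_{M\le j<2M}c_j\ge cM^\alpha\cdot\frac{M^2}{CM^{2+2\alpha r}}\ge cM^{\alpha-2\alpha r}.
$$
Summing over these $M$ with (F1) shows that $\bar V\ge cV_m$ with probability at least $0.98$.

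Let $\mathcal D$ be the intersection of this event with $\mathcal D_K$ and, if $\ell<\mu$, with $\mathcal D_{3p}$. Then $\mathbb P(\mathcal D)\ge0.96$. Fix $G\in\mathcal D$.

Form $\lfloor K/3\rfloor$ disjoint triples of consecutive indices in $[K,2K)$. Call a triple $B$ *good* if:

1. $\max_{j\in B}s_j\le1.01\min_{j\in B}s_j$;
2. $\sum_{j\in B}u_j^{\mathsf T}\mathcal C^{-1}u_j\le C'K^{1+2\alpha r}$;
3. $\sum_{j\in B}c_j\le\bar V/2$.

Only boundedly many triples fail the first condition, because $s_K/s_{2K}\le2^{\alpha+2}$. For large $C'$, at most half fail the second. At most one fails the third. So at least $K/10$ triples are good.

**Lower bound on $\|a_B\|/q_B$.** Fix a good triple $B$. For $j\notin B$, let $A'=A_B-s_jw_jw_j^{\mathsf T}$, which is independent of $w_j$.

We have $A'\succeq c\mu I$ with probability at least $1-e^{-cp}$. This is immediate if $\ell=\mu$. Otherwise $s_{6p}\ge c\mu$ on $\mathcal D_{3p}$. Moreover, a sum of $5p$ of the matrices $w_iw_i^{\mathsf T}$ is $\succeq I$ with the stated probability (Vershynin, 2012, Corollary 5.35).

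By Markov's inequality, $w_j^{\mathsf T}A'^{-1}w_j\le C/\mu$ with probability at least $23/24$. By (F2), with probability at least $1/12$,
$$
2\|A'^{-1}w_j\|^2\ge\mathrm{Tr}(A'^{-2})/p\ge\big(\mathrm{Tr}(A'^{-1})/p\big)^2\ge q_B^2 .
$$
Since $A_B^{-1}w_j=A'^{-1}w_j/(1+s_jw_j^{\mathsf T}A'^{-1}w_j)$, with probability at least $1/24$ we have
$$
\frac{\|A_B^{-1}w_j\|^2}{q_B^2}\ge\frac{c\mu^2}{(s_j+\mu)^2}.
$$
Apply (F1) conditionally on $Y$, and then (F2) to $Y$. With probability at least $c$,
$$
\frac1{q_B^2}\sum_{j\notin B}s_jY_j^2\|A_B^{-1}w_j\|^2\ \ge\ c\mu^2\sum_{j\notin B}\frac{s_jY_j^2}{(s_j+\mu)^2}\ \ge\ c\mu^2V_m .
$$
Multiplying the $w_j$ by independent signs preserves their joint law, the matrix $A_B$ and the left side. That left side is the mean of $\|a_B\|^2/q_B^2$ over the signs. Apply (F2) once more, and use $\max_{j\in B}s_j\le2K^{-\alpha}$. With probability at least $c$,
$$
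\frac{\|a_B\|^2}{p\,q_B^2\max_{j\in B}s_j}\ge c\,\nu K^\alpha\ge cK^{-1-2\alpha r}. \tag{12}
$$

**Applying the rotation lemma.** The event (12) belongs to $\mathcal F_B$. By the second condition on good triples, the covariance of $Y_B$ given $\mathcal F_B$ is $\succeq cK^{-1-2\alpha r}I$. On the event (12), Lemma 4 therefore applies with $\delta^2=cK^{-1-2\alpha r}$.

So for any function $\hat Y$ of $(G,b)$ and any good triple, $\|\hat Y_B-Y_B\|^2\ge cK^{-1-2\alpha r}$ with probability at least $c$. Sum over the good triples with (F1), and average over $G$. This gives
$$
\mathbb P\Big(\sum_{j\le2K}(\hat Y_j-Y_j)^2\ge c_2K^{-2\alpha r}\Big)\ge c_2, \tag{13}
$$
where $c_2>0$ does not depend on $\epsilon_0$.

**From labels to the target.** Given a student $\hat\beta$, let $J=\lceil C_2K\rceil$ and $\hat Y_j=u_j^{\mathsf T}U_J\hat\beta_{\le J}$. By (11), with probability $1-o(1)$,
$$
\sum_{j\le2K}(\hat Y_j-Y_j)^2\le6\|\hat\beta-\beta\|^2+3\|U\beta_{>J}\|^2+\frac3n\sum_{j\le2K}(u_j^{\mathsf T}\varepsilon)^2 .
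$$
The last two terms have total expectation at most $C(C_2^{-2\alpha r}+\epsilon_0^{1+2\alpha r})K^{-2\alpha r}$. Choose $C_2$ large and $\epsilon_0$ small, so that their sum exceeds $c_2K^{-2\alpha r}/2$ with probability at most $c_2/4$. Then (13) gives
$$
\mathbb P\big(\|\hat\beta-\beta\|^2\ge c_2K^{-2\alpha r}/12\big)\ge c_2/2 .
$$
By (1), this is the first claim of the theorem.

**The minimax statement.** Under the prior, the averages of $k^{1+2\alpha r}\beta_k^2$ over dyadic blocks are almost surely bounded. Hence $\mathbb P(\beta\notin\mathcal B_r(R))\to0$ as $R\to\infty$. Choose $R_0$ so that this probability is at most half the probability $c$ in the first claim. For every student, some $\beta\in\mathcal B_r(R_0)$ then has error at least $c\,\mathsf R_\star$ with probability at least $c/2$. Theorem 2 supplies the matching upper bound. ∎

## C Decay rates under source and capacity conditions

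### C.1 Proof of Theorem 4 and Corollaries 1–3

We have $m=n^z$ and $\nu\asymp n^{-\gamma_p-\alpha(1+2\bar r)z}$, with an extra factor $\log(2m)$ when $r=1/2$. Substituting into (1) and applying Theorem 3 proves Theorem 4.

For Corollary 1, put $x=2\alpha rz$ and $x'=\gamma_p+(2\alpha\bar r-1)z$. The two terms defining $\gamma_\star$ are the strict convex combinations
$$
\frac{x+2\alpha r(1-z)}{1+2\alpha r}\qquad\text{and}\qquad\frac{(1+\alpha)x+2\alpha r\,x'}{1+\alpha+2\alpha r}.
$$
By (3), each of $x$, $x'$ and $1-z$ is at least $\gamma_{\mathsf t}$. Hence $\gamma_\star\ge\gamma_{\mathsf t}$, with equality exactly when $\gamma_{\mathsf t}=x=x'\wedge(1-z)$. The equation $x=x'\wedge(1-z)$ has the stated value of $z$ as its unique solution, and this value is positive. At this value, $\gamma_{\mathsf t}=x$ holds exactly when $r\le1$.

For Corollary 2, the largest admissible $z$ is $\gamma_p\wedge1$. If $\gamma_p\le1$, substituting $z=\gamma_p$ into Theorem 4 gives the condition $\gamma_p\ge\gamma_c$. Since $\gamma_c<1$, every $\gamma_p>1$ also suffices.

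For Corollary 3, $r>1/2$ implies $\gamma_c<1/(1+\alpha)$. Thus (3) gives $\gamma_{\mathsf t}=\alpha\gamma_p$, while $\gamma_\star$ equals its second term. The formula follows by division. ∎

### C.2 Proof of Proposition 1

Put $d_k=\sigma_k/(\sigma_k+\bar\mu)$, so that $b_k=d_k(\beta_k+\Delta_k)$. A shrinking student has
$$
\hat\beta_k-\beta_k=\omega_kd_k\Delta_k-(1-\omega_kd_k)\beta_k .
$$

For gradient flow at time $K^\alpha$, we have $\omega_k\le1\wedge(K/k)^\alpha$. Since $\alpha>1$, (9) gives $\sum_k\omega_k^2\,\mathbb E\Delta_k^2\le CK^{-2\alpha r}$. Moreover,
$$
0\le1-\omega_kd_k\le e^{-(K/k)^\alpha}+(1-d_k),
$$
and both terms on the right are nondecreasing in $k$. By (4) and $\bar\mu\asymp\mu$, we get $\sum_k(1-\omega_kd_k)^2\beta_k^2\le C(K^{-2\alpha r}+\mathsf S)$. This proves the upper bound.

Conversely, take any shrinking student and the target $\beta_k=k^{-(1+2\alpha r)/2}$. Keep only the coordinates $k\le K$, and use $1-\omega_kd_k\ge1-d_k$ together with (9). This gives
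$$
\big(\mathbb E\|\hat\beta-\beta\|^2\big)^{1/2}\ge c\sqrt{\mathsf S}-C\sqrt{\mathsf R_\star}.
$$
The worst-case error is also at least $c\,\mathsf R_\star$ by Theorem 3, so it is at least $c(\mathsf R_\star+\mathsf S)$. Finally, $\mathsf S\asymp\mu^{2(r\wedge1)}$, with an extra factor $\log(2m)$ when $r=1$. ∎

### C.3 Proof of Proposition 2

Let $J=\lfloor K_n\wedge(p/2)\rfloor$, and now let $w_j$ denote the $j$-th column of $\Psi/\sqrt p$. Let $h_1,\dots,h_J$ be the basis dual to $w_1,\dots,w_J$ in their span. Since $p/\|h_k\|^2\sim\chi^2_{p-J+1}$, we have $\|h_k\|=O_*(1)$.

For $k\le J$, put $u^{(k)}=F^{\mathsf T}h_k/\sqrt{p\sigma_k}$. Its first $J$ coordinates are those of the $k$-th coordinate vector. Given $w_1,\dots,w_J$, its coordinates $j>J$ are independent centered Gaussians with variances $\sigma_j\|h_k\|^2/(p\sigma_k)$. Hence
$$
\|u^{(k)}\|=O_*(1),\qquad \mathbb E\big(\langle u^{(k)},\beta\rangle-\beta_k\big)^2\le CJ^{-2\alpha r}/p .
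$$
Set $\hat\beta_k=0$ for $k>J$, and for $k\le J$ set
$$
\hat\beta_k=\langle u^{(k)},b\rangle+\frac{\ell\,\langle h_k,\hat a\rangle}{\bar\theta_n\sqrt{\sigma_k}} .
$$
This is computable from $(F,\hat a)$. By (7), it equals $\langle u^{(k)},b+v/\bar\theta_n\rangle$. Since $u^{(k)}$ depends only on $F$, Lemma 3(c) on the sample side gives $\mathbb E(\hat\beta_k-\langle u^{(k)},\beta\rangle)^2\le C/n$. The total error is therefore at most $C(J/n+J^{-2\alpha r})$, which is the claimed bound. ∎
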